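# Worst-Case Analysis of Diagonally Regularized Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual linear regression with noiseless tasks that share a solution. With an isotropic penalty, or with the exact Hessian of the past tasks, the parameter error never exceeds its initial value. We show that the diagonal penalties used in practice can instead amplify the error exponentially in the dimension. For elastic weight consolidation (EWC) with strength $\lambda$ and $n$ units of data per feature, the worst-case squared error in dimension $d\ge3$ has exact order $n^{\alpha(d-1)}$. Here $\alpha=\max\{0,\frac12-\frac\kappa\lambda,1-\frac2\lambda\}$, and $\kappa<1$ is a lower bound on the eigenvalues of the within-task correlation matrices. Better importance scores do not help: every diagonal penalty that improves on the forgetting-intransigence trade-off of the isotropic penalty by a large constant factor is exponentially unstable, and we give matching bounds. The training loss can blow up under every ordering of a fixed set of tasks, and discounted EWC can diverge under both cyclic and random orderings.

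## 1 Introduction

In *continual learning* (CL), tasks arrive one at a time and the data of earlier tasks are discarded. Fitting each task in turn can destroy what was learned before (McCloskey and Cohen, 1989). A standard remedy gives each weight an *importance* and penalizes changes to important weights. This is the design of elastic weight consolidation (EWC; Kirkpatrick et al., 2017) and of many later methods (Zenke et al., 2017; Aljundi et al., 2018; Nguyen et al., 2018; Schwarz et al., 2018).

Such a diagonal penalty lies between two well-understood extremes. For linear regression tasks with a common solution, an isotropic penalty never moves the model away from that solution. It also has convergence guarantees under random task orders, as does plain fine-tuning (Evron et al., 2022; Levinstein et al., 2025). The exact Hessian penalty reproduces joint ridge regression.

For diagonal penalties the picture is incomplete. They can match joint training when the Hessians are diagonal (Zhao et al., 2024; Li et al., 2025), and they can fail to prevent forgetting otherwise (Heckel, 2022). These results leave a basic question open. *Is diagonal regularization stable on general task sequences, and if not, can a better choice of importances make it so?*

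**Contributions.** We answer both parts of the question.

1. We determine the worst-case error of EWC up to a constant factor per dimension (Theorem 2). EWC is stable exactly when its strength is at most twice the lower bound on the within-task correlation spectra. Otherwise its error can be exponential in the dimension.
2. We prove a tight three-way trade-off between forgetting, intransigence and stability for arbitrary importance rules (Theorem 3 and Corollary 4). Tuned EWC attains it.
3. We show that reordering the tasks does not help. There is a set of tasks on which the training loss blows up in every order (Theorem 5). With discounted importances, the loss on a fixed finite set of tasks diverges under cyclic order, and almost surely under random order (Theorem 6).

We also show that the same importances are safe when they are used to average models (Proposition 9). The proofs are in the appendix.

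## 2 Preliminaries

**Linear regression tasks.** Task $t$ consists of a design $X_t$ with $d$ columns and a label vector $y_t$. We write
$$L_t(w):=\|X_tw-y_t\|^2,\qquad H_t:=X_t^\top X_t,\qquad s_t[i]:=\sum_{r\le t}H_r[i,i].$$
We call $H_t$ the Hessian of the task and $s_t[i]$ the *energy* of feature $i$. Feature $i$ is *active* in task $t$ if $H_t[i,i]>0$. It is *unseen* at time $t$ if $s_t[i]=0$.

**Diagonally regularized continual learning.** A *diagonal rule* starts from $w_0=0$. At each time $t\ge0$ it chooses a diagonal matrix $D_t\succ0$ of importances. It then receives the next task and computes
$$w_{t+1}=\arg\min_w\; L_{t+1}(w)+(w-w_t)^\top D_t(w-w_t).\tag{1}$$
The matrix $D_t$ may depend in any way on the first $t$ tasks, their labels and internal randomness. The choice $D_t=\mu I$ is $\ell_2$-regularization.

**Elastic weight consolidation.** EWC with damping $\mu>0$ and strength $\lambda>0$ uses
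$$D_t=\mu I+\lambda\sum_{r\le t}\operatorname{diag}(H_r).\tag{2}$$
This is the single-penalty form of Huszár (2018). Appendix B treats the original form, which keeps one penalty per task. *Discounted EWC* (Schwarz et al., 2018), with a discount $\gamma\in[0,1)$, uses
$$D_t=\mu I+\lambda\sum_{r\le t}\gamma^{t-r}\operatorname{diag}(H_r).\tag{3}$$

**Remark (Variational continual learning).** The mean-field variational approximation of a Gaussian keeps its mean and the diagonal of its precision. So variational continual learning (VCL; Nguyen et al., 2018), with prior $N(0,I)$ and unit noise variance, is exactly (1)–(2) with $\mu=\lambda=1$.

**Forgetting and intransigence.** Importances are meant to protect old tasks from *forgetting* without causing *intransigence*, the inability to fit new ones (Chaudhry et al., 2018). We measure both with a *probe*: a hypothetical next task with one example, whose only nonzero feature is feature $i$, with value $\sqrt\eta$.

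Suppose first that the label of the probe is the current prediction plus zero-mean noise of unit variance. By (1), the expected loss $L_t$ on the task just learned increases by
$$\frac{\eta\,H_t[i,i]}{(D_t[i]+\eta)^2}\le\frac{H_t[i,i]}{4D_t[i]},$$
where $D_t[i]$ is the $i$-th diagonal entry of $D_t$. Suppose next that feature $i$ is unseen and the label is $\sqrt\eta$. The loss that remains on the probe is
$$\frac{\eta\,D_t[i]^2}{(D_t[i]+\eta)^2}\le\frac{D_t[i]}4.$$
Both bounds are attained at $\eta=D_t[i]$. The two expressions are one-coordinate forms of the noise term of forgetting and the bias term of intransigence computed by Li et al. (2023).

We call a rule *$(\mathcal F,\mathcal I)$-balanced* if the first quantity is always at most $\mathcal F$ and the second is always at most $\mathcal I$. Equivalently,
$$D_t[i]\ge\frac{H_t[i,i]}{4\mathcal F}\ \text{ for all } i\text{ and }t\ge1,\qquad D_t[i]\le4\mathcal I\ \text{ for all unseen } i.\tag{4}$$
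We require (4) only along sequences that satisfy Assumptions 1 and 2 below.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Shared solution).** There is a $w^*\in\mathbb R^d$ with $y_t=X_tw^*$ for every $t$.

The tasks therefore never conflict. For rules that ignore the labels, independent zero-mean label noise can only increase the expected error, so our lower bounds persist under noise.

**Assumption 2 (Feature budget).** For all $t$ and $i$, $s_t[i]\le n$.

This holds if features lie in $[-1,1]$ and each is nonzero in at most $n$ examples.

**Assumption 3 (Within-task correlation).** For a given $\kappa\in[0,1)$, $H_t\succeq\kappa\operatorname{diag}(H_t)$ for every $t$.

In words, the correlation matrix of the active features of each task has eigenvalues at least $\kappa$. The case $\kappa=0$ imposes nothing.

**Notations.** We write $\delta_i$ for the $i$-th standard basis vector. Inequalities between vectors are entrywise. The error is $e_t:=w^*-w_t$, and under Assumption 1, update (1) reads
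$$e_{t+1}=(D_t+H_{t+1})^{-1}D_t\,e_t,\qquad e_0=w^*.\tag{5}$$
The *amplification* of a rule is
$$\mathrm{Amp}_\kappa(d,n):=\sup\frac{\|e_T\|^2}{\|w^*\|^2}.$$
The supremum is over $T\ge0$, $w^*\ne0$ and task sequences that satisfy Assumptions 1 to 3. Thus $\mathrm{Amp}_\kappa\ge1$. For randomized rules, our lower bounds hold for every realization.

### 3.2 Error Bounds for the Two Baselines

**Proposition 1 (Isotropic and exact penalties are stable).** *If every $D_t$ is a multiple of $I$, then $\mathrm{Amp}_0(d,n)=1$. The same holds if (1) is run with the full matrix $D_t=\mu I+\sum_{r\le t}H_r$.*

The exact penalty needs order $d^2$ memory. The isotropic penalty $\mu I$ has a statistical cost instead. Its levels in (4) are $\mathcal F=n/(4\mu)$ and $\mathcal I=\mu/4$, so $\mathcal F\mathcal I=n/16$ however $\mu$ is tuned. EWC is $(\frac1{4\lambda},\frac\mu4)$-balanced for every $n$, which is its appeal.

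### 3.3 Error Bounds for Diagonal Regularization

**Theorem 2 (A sharp bound for EWC).** *Let $d\ge3$, $\mu,\lambda>0$ and $\kappa\in[0,1)$. Define*
$$R:=1+\frac{\lambda n}\mu,\qquad\alpha:=\max\Big\{0,\ \frac12-\frac\kappa\lambda,\ 1-\frac2\lambda\Big\},\qquad c_0:=\frac{(1-\kappa)^2}{16(1+\lambda)^3}.$$
*Then EWC (2) satisfies*
$$c_0^{\,d}\,R^{\alpha(d-1)}\ \le\ \mathrm{Amp}_\kappa(d,n)\ \le\ R^{\alpha(d-1)}.$$
*The lower bound uses only tasks with at most two active features.*

**The effect of the strength.** If $\lambda\le2\kappa$, then $\alpha=0$ and the error never exceeds its initial value. If $\lambda>2\kappa$, the worst-case error is unbounded in $n$ already for $d=3$. It is exponential in $d$ once $n$ exceeds a constant. The exponent $\alpha$ is nondecreasing in $\lambda$, so stronger consolidation does not restore stability. For unrestricted tasks, $\alpha=1/2$ up to $\lambda=4$, and $\alpha$ rises toward $1$ after that.

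The next result shows that the problem is not specific to the Fisher diagonal.

**Theorem 3 (A trade-off for all diagonal rules).** *Let $d\ge3$, $\mathcal F\ge1/16$ and $\mathcal I>0$. Every $(\mathcal F,\mathcal I)$-balanced diagonal rule satisfies*
$$\mathrm{Amp}_0(d,n)\ge\frac12\Big(\frac n{5000\,\mathcal F\mathcal I}\Big)^{\lfloor(d-1)/2\rfloor}.$$
*One task sequence witnesses this bound for all such rules. Conversely, EWC with $\lambda=1/(4\mathcal F)$ and $\mu=4\mathcal I$ is $(\mathcal F,\mathcal I)$-balanced and satisfies*
$$\mathrm{Amp}_0(d,n)\le\Big(1+\frac n{16\,\mathcal F\mathcal I}\Big)^{(d-1)/2}.$$

**The effect of per-weight importances.** Suppose a rule reduces the product $\mathcal F\mathcal I$ by a large factor $G$ relative to the isotropic penalty. By Theorem 3, it pays a factor of order $G$ in squared error for every two dimensions, and this price is exact.

For a natural class of rules, condition (4) can be replaced by a purely statistical one. Call a rule *magnitude-based* if $D_t$ is a deterministic function of the entrywise absolute values of $X_1,\dots,X_t$. This covers every function of the past Fisher diagonals.

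Call a rule *$K$-efficient* if
$$\mathbb E\,e_T[i]^2\le\frac K{1+s_T[i]}\quad\text{for all } i\text{ and }T$$
whenever all Hessians are diagonal, Assumption 2 holds, $\|w^*\|_\infty\le1$, and the labels carry independent zero-mean noise of unit variance. Joint ridge regression with unit penalty meets this bound with $K=1$.

**Corollary 4 (Efficiency forces instability).** *Let $K\ge1$. Every magnitude-based $K$-efficient rule obeys the lower bounds of Theorem 3 and of Theorem 5 below, with $\mathcal F=\mathcal I=K$. Conversely, EWC with $\mu=K$ and $\lambda=1/K$ is $K$-efficient and has $\mathrm{Amp}_0(d,n)\le(1+n/K^2)^{(d-1)/2}$. The isotropic penalty with $\mu=1+\sqrt n$ is $(1+\sqrt n)$-efficient.*

So among magnitude-based rules whose amplification is subexponential in $d$, plain $\ell_2$-regularization has the best possible efficiency up to a constant.

### 3.4 Loss Bounds under Arbitrary Task Orders

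The bounds so far concern the parameter error under a chosen order. We now show that the training loss also blows up, and that no curriculum avoids it.

**Theorem 5 (Every order fails).** *Let $\mathcal F\ge1/16$, $\mathcal I>0$ and $m\ge2$, and suppose that*
$$\Gamma:=\frac n{20000\,m^2\,\mathcal F\mathcal I}\ge1.$$
*There is a pool of $m$ tasks in dimension $2m^2-m$ that together satisfy Assumptions 1 and 2, with $w^*=(1,\dots,1)$, such that the following holds. The zero model has loss at most $mn$ on each task. For every $(\mathcal F,\mathcal I)$-balanced rule and every sequence of $T\ge2$ distinct tasks from the pool,*
$$\sum_{t=1}^TL_t(w_T)\ge\mathcal I\cdot\Gamma^{T-1}.$$

If tasks are drawn uniformly with replacement, the first $T$ are distinct with probability at least $1-T^2/(2m)$. The dimension-free random-order guarantees known for fine-tuning therefore have no analogue for EWC.

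By Theorem 2, the error of EWC on a fixed pool grows at most polynomially in time. Discounting removes even this protection.

**Theorem 6 (Discounted EWC diverges).** *For all $\mu,\lambda>0$ and $\gamma\in[0,1)$, there is a finite pool of noiseless tasks with a unique common solution on which rule (3) diverges. Under cyclic order, the total loss of $w_t$ on the pool is at least $2^t$ for all large $t$. Under independent uniform sampling, the same holds almost surely.*

### 3.5 Examples

**How does the error grow?** The mechanism is visible with two examples per task.

**Example 7.** Let $\mu=\lambda=1$, name the features $p_1,q_1,\dots,p_T,q_T$, and let $w^*=\delta_{p_1}+\delta_{q_1}$. Task 1 has the single row $12(\delta_{p_1}-\delta_{q_1})$. Task $t\ge2$ has the rows
$$12\,\delta_{p_{t-1}}-\delta_{p_t}\qquad\text{and}\qquad12(\delta_{p_t}-\delta_{q_t}).$$
Then $e_T[p_T]\ge2^{T-1}$.

The second row determines only the difference of two weights, but the diagonal records both as well determined. The next task therefore corrects its residual largely through a new feature with a small coefficient, which takes a large move. That task also locks the new error in place, and the process repeats.

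The example also applies to VCL under a correct prior and noise model. Write the noiseless error as $e_T=Mw^*$. The Bayes risk of VCL is at least $\|M\|_F^2\ge4^{T-1}/2$, whereas the exact posterior mean has risk at most $d=2T$.

**How weak must the correlations be?** Degenerate tasks are not needed.

**Example 8.** Run VCL in dimension $d\ge3$ on tasks with at most two active features, whose correlation is at most $\rho\in(0,1]$ in absolute value. Theorem 2 applies with $\kappa=1-\rho$ and $\alpha=\max\{0,\rho-\frac12\}$. For $\rho\le1/2$, the error never exceeds its initial value. For $\rho=0.6$, the worst-case squared error has order $n^{(d-1)/10}$.

**Can the same importances be used safely?** They can, if they are kept out of the penalty.

**Proposition 9 (Averaging is efficient and stable).** *Let $u_t$ be the iterates of (1) with $D_t=I$, and output*
$$\hat w_t=\Big(I+\sum_{r\le t}\operatorname{diag}(H_r)\Big)^{-1}\Big(u_t+\sum_{r\le t}\operatorname{diag}(H_r)\,u_r\Big).$$
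*This needs $3d$ numbers of memory. If all Hessians are diagonal, then $\hat w_t$ is the joint ridge estimator, so the method is $1$-efficient. On every sequence that satisfies Assumption 1, $\|\hat w_t-w^*\|^2\le d\,\|w^*\|^2$.*

## 4 Related Works

**Diagonal regularization in practice.** Importances have been derived from the Fisher information (Kirkpatrick et al., 2017; Schwarz et al., 2018), the optimization path (Zenke et al., 2017), output sensitivities (Aljundi et al., 2018) and variational inference (Nguyen et al., 2018). Theorem 3 applies to any such score that meets (4). Ritter et al. (2018) use block-diagonal curvature, and Appendix B shows that keeping two exact blocks does not give stability.

Lubana et al. (2022) study instabilities caused by gradient steps on quadratic penalties. The instability here persists when every task is solved exactly.

Fisher-weighted model averaging is due to Lee et al. (2017) and Matena and Raffel (2022). Proposition 9 combines it with the telescoping identity behind iterate averaging (Polyak and Juditsky, 1992).

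**Continual linear regression in theory.** The closest work is by Heckel (2022), who shows that EWC can suffer catastrophic forgetting when the diagonal approximates the Hessian poorly. We show that EWC can be exponentially worse than using no importances at all. We also find the exact exponent and cover arbitrary importance rules.

Evron et al. (2022) show that fine-tuning has bounded forgetting in every order, and vanishing forgetting in cyclic and random orders. Sharper random-order rates are given by Levinstein et al. (2025) for isotropic regularization and by Schliserman and Koren (2026) for fine-tuning. Theorems 5 and 6 show that such guarantees do not extend to diagonal penalties.

Li et al. (2023) compute the forgetting and intransigence of $\ell_2$-regularization for two tasks and exhibit an instance that no scalar strength solves. We use the one-coordinate form of their formulas in (4) and in Corollary 4. Zhao et al. (2024) and Li et al. (2025) show that curvature-aware penalties match joint training when they are aligned with commuting task covariances. Our results give the cost of this design when the alignment fails.

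Finally, the standard variable-metric argument (Combettes and Vũ, 2013) gives the upper bound of Theorem 2 with $\alpha$ replaced by $1$. A similar determinant factor appears in the analysis of AdaGrad by Liu et al. (2023). To our knowledge, the sharp exponent and the lower bounds are new.

## 5 Conclusion

We have determined how much diagonal regularization can amplify errors in continual linear regression. For EWC we found the exact growth exponent and the exact stability threshold. For general importances, any substantial gain over the isotropic penalty costs an exponential loss of stability, and this can happen in every task order. These are worst-case results for linear models, with importances chosen before the next task is seen and no constraint on the weights. They do not say how often the effect arises on natural data.

## A Missing Proofs

### A.1 A Positivity Lemma

All our hard tasks have Hessians with nonpositive off-diagonal entries. This prevents errors from cancelling. The first claim below is the classical inverse-positivity of Stieltjes matrices.

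**Lemma 10.** *Let $D\succ0$ be diagonal, and let $H\succeq0$ have nonpositive off-diagonal entries. Then $(D+H)^{-1}D$ is entrywise nonnegative. For $e\ge0$ and $e^+=(D+H)^{-1}De$, the following hold.*

*(a) For every $i$, $\;e^+[i]\ge\dfrac{D[i]}{D[i]+H[i,i]}\,e[i]$.*

*(b) For $j\ne i$, $\;e^+[i]\ge\dfrac{|H[i,j]|}{D[i]+H[i,i]}\,e^+[j]$.*

*(c) If $i,j,q$ are distinct and $H[q,q]=-H[i,q]=c^2\le H[i,i]$, then*
$$e^+[i]\ge\frac{|H[i,j]|}{D[i]+D[q]+H[i,i]-c^2}\,e^+[j].$$

*Proof.* For $e\ge0$, the vector $e^+$ is the unique minimizer of $x^\top(D+H)x-2x^\top De$. Replacing $x$ by its entrywise absolute value does not increase this function, so $e^+\ge0$. This proves the first claim.

Row $i$ of the linear system reads
$$(D[i]+H[i,i])\,e^+[i]=D[i]\,e[i]+\sum_{l\ne i}|H[i,l]|\,e^+[l].$$
Dropping nonnegative terms gives (a) and (b). For (c), keep the terms $l=j$ and $l=q$. Applying (b) at $q$ gives
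$$c^2e^+[q]\ge\frac{c^4}{D[q]+c^2}\,e^+[i]\ge(c^2-D[q])\,e^+[i].$$
Substituting this and rearranging proves (c). ∎

### A.2 Proof of Theorem 2

**An infinitesimal inequality.** Let $C\succeq0$ satisfy $C\succeq\kappa\operatorname{diag}(C)$. We claim that
$$\operatorname{diag}(C)-\frac2\lambda\,C\preceq\alpha\operatorname{tr}(C)\,I.\tag{6}$$
Write $C=\kappa\operatorname{diag}(C)+(1-\kappa)C'$, where $C'\succeq0$ has the same diagonal as $C$. The left side of (6) equals $\beta\operatorname{diag}(C')-\theta C'$, with $\beta=1-2\kappa/\lambda$ and $\theta=2(1-\kappa)/\lambda$.

If $\beta\le0$, the claim is immediate. Otherwise, by linearity it suffices to treat $C'=vv^\top$. Fix a vector $z$. Let $P$ and $N$ be the sums of the positive and of the negative parts of the numbers $v[i]z[i]$, so that $P,N\ge0$ and $P+N\le\|v\|\|z\|$. Then
$$\begin{aligned}z^\top\big(\beta\operatorname{diag}(C')-\theta C'\big)z&\le\beta(P^2+N^2)-\theta(P-N)^2\\&=\frac\beta2(P+N)^2+\Big(\frac\beta2-\theta\Big)(P-N)^2\\&\le\max\Big\{\frac\beta2,\ \beta-\theta\Big\}(P+N)^2.\end{aligned}$$
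Since $\beta/2=\frac12-\frac\kappa\lambda$ and $\beta-\theta=1-\frac2\lambda$, this proves (6).

**A one-task inequality.** Let $D\succ0$ be diagonal and let $H$ satisfy Assumption 3. For $\tau\in[0,1]$ define
$$E(\tau)=D+\tau\lambda\operatorname{diag}(H),\qquad g(\tau)=\Big(\frac{\det E(\tau)}{\det D}\Big)^\alpha\ge1.$$
Then $g'/g=\alpha\lambda\operatorname{tr}(E^{-1}H)$. Applying (6) to $C=E^{-1/2}HE^{-1/2}$ gives $\lambda\operatorname{diag}(H)-2H\preceq(g'/g)E$. Hence
$$\frac{\mathrm d}{\mathrm d\tau}\frac Eg=\frac1g\Big(\lambda\operatorname{diag}(H)-\frac{g'}gE\Big)\preceq\frac{2H}g\preceq2H.$$
Integrating over $[0,1]$ with $D=D_{t-1}$ and $H=H_t$, we obtain
$$D_t\preceq\Big(\frac{\det D_t}{\det D_{t-1}}\Big)^\alpha(D_{t-1}+2H_t).\tag{7}$$

**The upper bound.** By (5),
$$e_{t-1}^\top D_{t-1}e_{t-1}=e_t^\top\big(D_{t-1}+2H_t+H_tD_{t-1}^{-1}H_t\big)e_t\ge e_t^\top(D_{t-1}+2H_t)e_t.$$
Together with (7), this shows that $e_t^\top D_te_t/(\det D_t)^\alpha$ is nonincreasing in $t$. Put $r_i=D_T[i]/\mu\in[1,R]$. Since $\alpha\le1$,
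$$\|e_T\|^2\le\frac{\prod_ir_i^\alpha}{\min_ir_i}\,\|w^*\|^2\le R^{\alpha(d-1)}\|w^*\|^2.$$

**Normalized coordinates.** We turn to the lower bound. If $\alpha=0$ or $R\le(1+\lambda)^3$, the claimed bound is at most $1$ and holds trivially. Otherwise define $Q>1$ by $(1+\lambda)^3Q^2=R$, and let $\rho=1-\kappa$.

Put $f_t=D_t^{1/2}e_t$. We specify task $t$ through $C_t=D_{t-1}^{-1/2}H_tD_{t-1}^{-1/2}$. Then
$$D_t[i]=(1+\lambda C_t[i,i])\,D_{t-1}[i],\qquad f_t=(I+\lambda\operatorname{diag}C_t)^{1/2}(I+C_t)^{-1}f_{t-1}.$$
Assumption 3 holds for $H_t$ exactly when it holds for $C_t$. Assumption 2 says that each importance grows by a total factor of at most $R$.

Take $w^*=\delta_1$, so that $f_0=\sqrt\mu\,\delta_1$. For $i\ne j$ let
$$B_{ij}=\delta_i\delta_i^\top+\delta_j\delta_j^\top-\rho\,(\delta_i\delta_j^\top+\delta_j\delta_i^\top).$$
This matrix satisfies Assumption 3, and $\delta_i+\delta_j$ is an eigenvector with eigenvalue $\kappa$.

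**Three operations.** By Lemma 10, each operation below acts on $f$ by a nonnegative matrix. In particular, $f$ stays nonnegative.

- *Link $(i,j)$* is the single task $C=B_{ij}$. It multiplies both importances by $1+\lambda$. By Lemma 10(a) and (b) with $D=I$, the new values of $f[i]$ and $f[j]$ are both at least $\rho/4$ times the old value of $f[i]$.
- *Lock $(i,j)$* consists of $N$ tasks $C=\eta B_{ij}$, where $(1+\lambda\eta)^N=Q$. It multiplies both importances by $Q$. It multiplies $\min\{f[i],f[j]\}$ by at least $Q^{1/2}(1+\kappa\eta)^{-N}$, which tends to $Q^{1/2-\kappa/\lambda}$ as $N\to\infty$.
- *Lock $(i)$* consists of $N$ tasks $C=\eta\,\delta_i\delta_i^\top$, where $(1+\lambda\eta)^N=Q^2$. It multiplies the importance of $i$ by $Q^2$. It multiplies $f[i]$ by $Q(1+\eta)^{-N}$, which tends to $Q^{1-2/\lambda}$.

**The lower bound.** Suppose that $\alpha=\frac12-\frac\kappa\lambda$. Apply Link and then Lock to each of the $d-1$ pairs
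$$(1,2),\ (2,3),\ \dots,\ (d-2,d-1),\ (d-1,1),$$
in this order, and finish with Link $(1,d)$. Each feature takes part in at most three links and two locks.

Suppose instead that $\alpha=1-\frac2\lambda$. For $i=1,\dots,d-1$, apply Lock $(i)$ and then Link $(i,i+1)$. Each feature takes part in at most two links and one lock.

In both cases each importance grows by a factor of at most $(1+\lambda)^3Q^2=R$, so Assumption 2 holds. There are at most $d$ links. There are $d-1$ locks, each with limiting gain $Q^\alpha$. At the end, $D_T[d]=\mu(1+\lambda)$ and $e_T[d]^2=f_T[d]^2/D_T[d]$. Letting $N\to\infty$ gives
$$\mathrm{Amp}_\kappa(d,n)\ge\frac{(\rho/4)^{2d}\,Q^{2\alpha(d-1)}}{1+\lambda}\ge c_0^{\,d}R^{\alpha(d-1)}.\qquad∎$$

### A.3 Proof of Theorem 3 and Example 7

The claim about EWC follows from (4) and Theorem 2, because $\lambda\le4$ and $\kappa=0$ give $\alpha=1/2$. For the lower bound we may assume $n\ge5000\,\mathcal F\mathcal I$, since it is trivial otherwise.

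**Choosing the scales.** Let $a,b,c>0$ be given by
$$a^2=\frac n{32\mathcal F}\le\frac n2,\qquad b^2=4\mathcal I\le\frac n4,\qquad c^2=\frac n4.\tag{8}$$
We use only two consequences of (4):

- **(P1)** $D_t[i]\le b^2$ if feature $i$ is unseen at time $t$.
- **(P2)** $D_t[i]\ge a^2$ if $H_t[i,i]\ge n/4$ and $s_t[i]\le n/2$.

**The tasks.** Let $k=\lfloor(d-1)/2\rfloor$. Name $2k+1$ of the features $p_1,q_1,\dots,p_k,q_k,p_{k+1}$, and let $w^*=\delta_{p_1}+\delta_{q_1}$. For $t=1,\dots,k+1$, task $t$ has the rows
$$a\,\delta_{p_{t-1}}-b\,\delta_{p_t}\quad(\text{if }t\ge2),\qquad c\,(\delta_{p_t}-\delta_{q_t})\quad(\text{if }t\le k).$$
Each feature has energy at most $a^2+b^2+c^2\le n$. By Lemma 10, all errors are nonnegative.

**Propagating the error.** Since $H_1w^*=0$, we have $e_1=w^*$. Let $t\ge2$. At time $t-1$, feature $p_{t-1}$ satisfies the hypothesis of (P2), so Lemma 10(a) gives
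$$e_t[p_{t-1}]\ge\tfrac12\,e_{t-1}[p_{t-1}].$$
The other features of task $t$ are unseen at time $t-1$. By (P1) and Lemma 10(c), or Lemma 10(b) when $t=k+1$,
$$e_t[p_t]\ge\frac{ab}{3b^2}\,e_t[p_{t-1}]\ge\frac a{6b}\,e_{t-1}[p_{t-1}].\tag{9}$$
We have $a^2/(36b^2)=n/(4608\,\mathcal F\mathcal I)$ and $\|w^*\|^2=2$. Applying (9) $k$ times proves the theorem.

In Example 7, $a=c=12$ and $b=1$. Unseen features have importance $b^2$, and $D_t[p_t]\ge a^2$. So (9) holds with gain $2$. ∎

### A.4 Proof of Theorem 5

**The pool.** The features are $h_j$ for $j\le m$, and $p_{jl},q_{jl}$ for all ordered pairs $j\ne l$. For each $l\ne j$, task $j$ has the three rows
$$a\,\delta_{p_{lj}}-b\,\delta_{h_j},\qquad b\,(\delta_{h_j}-\delta_{p_{jl}}),\qquad c\,(\delta_{p_{jl}}-\delta_{q_{jl}}).\tag{10}$$
The features $h_j$ and $q_{jl}$ are active only in task $j$. The feature $p_{jl}$ is active only in tasks $j$ and $l$. Let $w^*=(1,\dots,1)$. By Lemma 10, all errors are nonnegative.

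The next two steps hold for any $a\ge b>0$ and $c>0$.

**The first task.** Suppose task $j$ comes first. Let $u$ equal $1$ on $h_j$ and on all $p_{jl}$ and $q_{jl}$. Let it equal $b/a$ on all $p_{lj}$, and $0$ elsewhere. Then $H_1u=0$ and $u\le e_0$. By Lemma 10,
$$e_1\ge(D_0+H_1)^{-1}D_0u=u,\qquad\text{so}\qquad e_1[p_{jl}]\ge1\ \text{ for all } l\ne j.\tag{11}$$

**Later tasks.** Suppose task $j$ is learned from an error $e\ge0$ with importances $D$, and that $D[p_{kj}]\ge a^2$ for some $k\ne j$. For every $l\ne j$, parts (a), (b) and (c) of Lemma 10 give
$$e^+[h_j]\ge\frac{ab}{D[h_j]+2(m-1)b^2}\cdot\frac{e[p_{kj}]}2,\qquad e^+[p_{jl}]\ge\frac{b^2\,e^+[h_j]}{b^2+D[p_{jl}]+D[q_{jl}]}.\tag{12}$$
Put $G=a/(12mb)$. If $D[h_j]\le b^2$, then $e^+[h_j]\ge3G\,e[p_{kj}]$. If also $D[p_{jl}],D[q_{jl}]\le b^2$, then $e^+[p_{jl}]\ge G\,e[p_{kj}]$.

**Propagating the error.** Now take $a,b,c$ from (8). The hypothesis $\Gamma\ge1$ gives $b^2\le n/4$, $2mb^2\le n$ and $G^2\ge\Gamma\ge1$. In particular, $a\ge3b$ and the pool satisfies Assumption 2. The zero model has loss $(m-1)(a-b)^2\le mn$ on each task.

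Let $j_1,\dots,j_T$ be distinct, and put $\xi_t=e_t[p_{j_tj_{t+1}}]$ for $t<T$. By (11), $\xi_1\ge1$.

Let $t\ge2$. At time $t-1$, the feature $p_{j_{t-1}j_t}$ has been active only in the latest task, with energy $b^2+c^2\in[n/4,n/2]$. So (P2) applies to it. The feature $h_{j_t}$ is unseen, and so are $p_{j_tj_{t+1}}$ and $q_{j_tj_{t+1}}$ if $t<T$. So (P1) applies to them. By (12), $\xi_t\ge G\xi_{t-1}$ for $t<T$, and $e_T[h_{j_T}]\ge G^{T-1}$.

**From error to loss.** Among the tasks seen, let $j$ maximize $e_T[h_j]$, and call the maximum $Z\ge G^{T-1}$. Let $l$ be another task seen.

If $e_T[p_{jl}]\le Z/2$, the row $b(\delta_{h_j}-\delta_{p_{jl}})$ of task $j$ has residual at least $bZ/2$. Otherwise, the row $a\delta_{p_{jl}}-b\delta_{h_l}$ of task $l$ has residual at least $(a/2-b)Z\ge bZ/2$. In both cases the total loss is at least $b^2Z^2/4\ge\mathcal I\,\Gamma^{T-1}$. ∎

### A.5 Proof of Theorem 6

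Use the pool (10) with $w^*=(1,\dots,1)$ and
$$b^2=2\mu,\qquad c^2=N,\qquad a^2=\lambda N,\qquad m=\lceil N^{1/4}\rceil,$$
where $N$ is sufficiently large. Below, $C$ denotes constants that depend only on $\mu,\lambda,\gamma$.

**Uniqueness of the solution.** Suppose $x$ is orthogonal to all rows of the pool. Then $x[h_j]=x[p_{jl}]=x[q_{jl}]=(b/a)\,x[h_l]$ for all $j\ne l$. Since $b<a$, this forces $x=0$. So the solution is unique, and the total loss of $w_t$ is at least a fixed positive multiple of $\|e_t\|^2$.

**Bounding the importances.** All diagonal entries of $H_t$ and $D_t$ are at most $CN$. By (3), there is an integer $1\le\ell\le C\log N$ such that a feature inactive in the last $\ell$ tasks has importance at most $2\mu=b^2$.

**A bound for every step.** Let $j_t$ be the task presented at time $t$. Let $l_t$ be the next task after time $t$ that differs from $j_t$, which exists almost surely. Put $\xi_t=e_t[p_{j_tl_t}]$. By (11), $\xi_1\ge1$.

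If $j_t=j_{t-1}$, then $l_t=l_{t-1}$, and Lemma 10(a) gives $\xi_t\ge\xi_{t-1}/(CN)$.

If $j_t\ne j_{t-1}$, then $l_{t-1}=j_t$, and $D_{t-1}[p_{j_{t-1}j_t}]\ge\lambda c^2=a^2$. So (12) gives $\xi_t\ge\xi_{t-1}/(CN^{3/2})$.

In both cases $\xi_t\ge N^{-2}\xi_{t-1}$.

**A bound for most steps.** Call $t>\ell$ *good* if $j_{t-\ell},\dots,j_{t+1}$ are distinct. At a good step $l_t=j_{t+1}$, and the features $h_{j_t},p_{j_tl_t},q_{j_tl_t}$ were inactive in the previous $\ell$ tasks. Their importances are at most $b^2$, so (12) gives
$$\xi_t\ge\frac a{12mb}\,\xi_{t-1}\ge N^{1/5}\xi_{t-1}.$$

Under cyclic order every $t>\ell$ is good, because $m\ge\ell+2$. Under uniform sampling, such a step fails to be good with probability at most $(\ell+2)^2/m\le0.01$. By the ergodic theorem, the limiting fraction of good steps is then at least $0.99$ almost surely. In both cases
$$\liminf_{t\to\infty}\frac{\log\xi_t}t\ge\Big(\frac{0.99}5-0.02\Big)\log N>\log2.$$
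Hence $\|e_t\|^2\ge4^t$ for all large $t$, and the total loss is eventually at least $2^t$. ∎

### A.6 Proof of Corollary 4

**The lower bounds.** The proofs of Theorems 3 and 5 use the rule only through (P1) and (P2) on their hard sequences. We verify these properties with $b^2=4K$ and $a^2=n/(32K)$.

Every row $v$ of a hard task has two nonzero entries. Present it as two copies of $v/\sqrt2$, which leaves the loss unchanged. Form a *twin* sequence by negating one nonzero entry in the second copy of each row. The twin has diagonal Hessians and the same entrywise magnitudes. The rule therefore chooses the same $D_t$ on both sequences.

Fix $t$ and $i$, take $w^*=\delta_i$, and write $D=D_t[i]$. Append the row $\sqrt\eta\,\delta_i$ as a new task to the first $t$ tasks of the twin. Both choices of $\eta$ below respect Assumption 2.

For (P1), feature $i$ is unseen and we take $\eta=b^2$. The squared bias and $K$-efficiency give
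$$\frac{D^2}{(D+\eta)^2}\le\frac K{1+4K}<\frac14,$$
so $D\le\eta$.

For (P2), take $\eta=a^2$. The noise of the appended task and $K$-efficiency give
$$\frac\eta{(D+\eta)^2}\le\frac{4K}n=\frac1{8\eta},$$
so $D\ge\eta$.

**The upper bounds.** With diagonal Hessians the coordinates decouple. Consider one coordinate with energy $s$, importance $D$ and mean squared error $r$. A task that adds energy $\eta$ changes $r$ to $(D^2r+\eta)/(D+\eta)^2$.

Let $P=1+s/K$, and suppose that $P\le D\le KP$ and $r\le1/P$. Then
$$\Big(\frac{D^2}P+\eta\Big)\Big(P+\frac\eta K\Big)=D^2+\eta\Big(P+\frac{D^2}{KP}\Big)+\frac{\eta^2}K\le(D+\eta)^2.$$
So the new mean squared error is at most $1/(P+\eta/K)$. Initially $r\le1$, and induction gives $r\le1/(1+s/K)\le K/(1+s)$ at all times.

The condition $P\le D\le KP$ holds for $D=K+s/K$. It also holds for $D=K=1+\sqrt n$ when $s\le n$. The amplification bound for EWC is Theorem 2. ∎

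### A.7 Proof of Propositions 1 and 9

For Proposition 1, the matrix $\mu(\mu I+H)^{-1}$ has norm at most $1$ for all $\mu>0$ and $H\succeq0$. By (5), this covers isotropic penalties. With the full matrix, (5) gives $D_te_t=D_{t-1}e_{t-1}$. Hence $e_T=\mu D_T^{-1}w^*$, and $\|e_T\|\le\|w^*\|$.

For Proposition 9, the optimality condition of (1) is $H_ru_r+u_r-u_{r-1}=X_r^\top y_r$. Summing over $r$ gives
$$u_t+\sum_{r\le t}H_ru_r=\sum_{r\le t}X_r^\top y_r.$$
If the Hessians are diagonal, then $\hat w_t=(I+\sum_rH_r)^{-1}\sum_rX_r^\top y_r$, the joint ridge estimator. Its $i$-th coordinate has mean squared error $(w^*[i]^2+s_t[i])/(1+s_t[i])^2\le1/(1+s_t[i])$.

In general, $\hat w_t[i]$ is a convex combination of the numbers $u_r[i]$. Under Assumption 1, each of them is within $\|w^*\|$ of $w^*[i]$ by Proposition 1. Summing the squares over $i$ proves the last claim. ∎

## B Extensions of Section 3

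Throughout this appendix, $\mathcal F=\max\{\frac1{4\lambda},\frac1{16}\}$ and $\mathcal I=\mu/4$, so the importances (2) satisfy (4).

### B.1 One Penalty per Task

The original EWC, with damping, learns task $t+1$ under the penalty
$$\mu\|w\|^2+\lambda\sum_{r\le t}(w-w_r)^\top\operatorname{diag}(H_r)(w-w_r).$$

**Proposition 11.** *This method obeys the lower bounds of Theorems 3 and 5, with the constants $5000$ and $20000$ multiplied by $4$.*

*Proof.* Up to a constant, the penalty is $(w-z_t)^\top D_t(w-z_t)$, with $D_t$ as in (2). Each coordinate of $z_t$ is a convex combination of the same coordinate of $w_0,\dots,w_t$. So (5) holds with $\bar e_t=w^*-z_t$ in place of $e_t$ on the right side. We have $\bar e_0=e_0$, and $\bar e_t\ge0$ by induction.

Apart from nonnegativity, each later step of the two proofs uses the previous error at a single feature $i$. That feature is first active in task $t$, with energy $s\ge n/4$. When the bounds are nontrivial, $n\ge20000\,\mathcal F\mathcal I\ge4\mu/\lambda$, and so
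$$\bar e_t[i]\ge\frac{\lambda s}{\mu+\lambda s}\,e_t[i]\ge\frac12\,e_t[i].$$
The gain per task thus falls by a factor of at most $2$, and its square by a factor of at most $4$. ∎

### B.2 Block-Diagonal Penalties

**Proposition 12.** *Let $d=2k+1\ge3$, and split the features into any two blocks of sizes $k$ and $k+1$. In (2), replace $\operatorname{diag}(H_r)$ by the two exact diagonal blocks of $H_r$. The resulting method obeys the lower bound of Theorem 3.*

*Proof.* In the construction of Appendix A.3, color $p_t$ by the parity of $t$ and give $q_t$ the opposite color. The color classes have sizes $k$ and $k+1$, so we may identify them with the blocks. Every row has exactly one nonzero entry in each block. The diagonal blocks of every Hessian are therefore diagonal matrices, and the method coincides with EWC on this sequence. ∎
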